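\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\disk}{\mathscr{D}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Surveillance of a Faster Target with a\\ Sensor Footprint of Zero Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer with speed $\alpha\in(0,1)$ and a sensing disk of radius $R$ can keep a unit-speed, fixed-course target in view for a time of at most $2R/(1-\alpha)$. This paper determines how much of the disk is needed. The footprint may be any compact set that translates with the observer, who chooses its starting point and may use any velocity of norm at most $\alpha$. At the duration $2R/(1-\alpha)$ the whole disk is needed. For every shorter duration a subset of zero area suffices, and a single such subset serves for every course, straight or not, that is known in advance. For durations below $R/(1-\alpha)$, any prescribed positive preview of the course is enough for zero area. With no preview, a duration $T$ requires a full disk of radius $(1-\alpha)T$. The underlying geometric result is that, for each $\varepsilon>0$, some closed planar set of zero area contains an $\varepsilon$-Lipschitz perturbation of every unit-speed curve.
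\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} region covered by a sensor, called its \emph{footprint}, is usually given as part of a surveillance problem. Range-limited detection is central to Koopman's theory of search~\cite{koopman}. Lewin and Breakwell used a disk in their surveillance-evasion game~\cite{lewin75}, and Lewin and Olsder used a cone~\cite{lewin79}. Recent work on two pursuers also uses disks~\cite{braun,rubio}.

Weintraub, Von Moll, Garcia, Casbeer, and Pachter~\cite{weintraub} solved the problem in which the observer is the slower vehicle and the target holds a fixed course. For a unit-speed target, a speed ratio $\alpha$, and a disk of radius $R$, they showed that the longest possible observation lasts
\begin{equation}
\overline{t}_{\mathrm{obs}}=\tfrac{2R}{1-\alpha}. \label{eq:tbar}
\end{equation}
During that observation the target moves along one diameter of the disk, and the rest of the disk is idle. This suggests the question studied here: \emph{what is the least area of a footprint with which the observer can keep the target in view for a given time, whatever course the target takes?}

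For a stationary observer this is a classical covering problem. P\'al~\cite{pal} showed that the equilateral triangle is the smallest convex set containing a unit segment in every direction. Besicovitch~\cite{besicovitch} showed that without convexity there is no positive lower bound. Ward~\cite{ward} packed congruent copies of all polygonal arcs into a set of zero area, Davies~\cite{davies} did so with translates, and Sawyer~\cite{sawyer} treated continuously differentiable families of curves. These results cannot extend to all curves. Marstrand~\cite{marstrand} proved that a set containing a congruent copy of every curve of length one has area at least an absolute constant $c>0$. F\"assler and Orponen~\cite{fassler} strengthened this to a modulus estimate.

Sets of zero area that contain approximate copies of curves occur in differentiability theory. Dor\'e and Maleva~\cite{dore} constructed closed sets of Sierpi\'nski carpet type that have zero area and contain small approximate copies of all segments and all two-segment paths. Here a single set must accommodate courses whose heading is an arbitrary measurable function. The speed bound must hold throughout, and contact must be kept at every instant.

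This paper shows that Marstrand's obstruction disappears once the observer has any positive speed. For each $\varepsilon>0$ there is a closed set of zero area into which every unit-speed curve can be moved by a perturbation of size and speed at most $\varepsilon$. The perturbation needs to look only a time $\varepsilon$ ahead. Consequently, for any duration below~\eqref{eq:tbar}, almost all of the disk can be discarded if the course is known in advance. For durations below half of~\eqref{eq:tbar}, a short preview is enough. The least area is also found in two cases where it is positive: convex footprints, and observers with no preview.

The model is given in Section~\ref{sec:form}, and the cases of positive area are treated in Section~\ref{sec:pos}. Section~\ref{sec:steer} contains the main step, which is to steer a curve while using appreciable speed only inside a fixed set of small area. Section~\ref{sec:remove} uses this step to remove area from the footprint. The theorems are collected in Section~\ref{sec:complete} and illustrated in Section~\ref{sec:scen}. Section~\ref{sec:concl} concludes.

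\section{Problem Formulation}\label{sec:form}
Fix a duration $T>0$ and a speed ratio $\alpha\in(0,1)$. A \emph{course} is a Lipschitz map $\gamma:[0,T]\to\RR^2$ with $|\dot\gamma|=1$ almost everywhere. It is a \emph{fixed course} if $\dot\gamma$ is constant. An \emph{observer path} is an $\alpha$-Lipschitz map $y:[0,T]\to\RR^2$. The position of the target relative to the observer is
\begin{equation}
x(t)=\gamma(t)-y(t).
\end{equation}
As in~\cite{weintraub}, the observer turns instantaneously, but here it may also slow down. Its initial position is free, as it is in the maximum~\eqref{eq:tbar}.

\begin{definition}
A \emph{footprint} is a compact set $K\subset\RR^2$. It \emph{holds} the course $\gamma$ if some observer path gives $x(t)\in K$ for every $t\in[0,T]$.
\end{definition}

Thus the footprint translates with the observer and does not rotate. The footprint of~\cite{weintraub} is the disk $\disk_R=\{|x|\le R\}$.

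\begin{definition}
A rule assigning an output curve to each input curve has \emph{preview} $\Delta\ge0$ if, for every $t\ge0$, the output up to time $t$ is determined by the input up to time $t+\Delta$. A footprint $K$ \emph{holds every course with preview $\Delta$} if some rule $\gamma\mapsto y$ with that preview gives $x(t)\in K$ for all courses and all $t\in[0,T]$.
\end{definition}

Area is denoted by $\mu$, and the length of an interval $W$ by $|W|$. Whenever an object is shown to exist for given data, one such object is fixed as a function of those data alone.

\section{Footprints of Positive Area}\label{sec:pos}

\begin{lemma}\label{lem:width}
A footprint that holds every fixed course has width at least $(1-\alpha)T$ in every direction. If it lies in $\disk_R$ and $T=\overline{t}_{\mathrm{obs}}$, then it equals $\disk_R$.
\end{lemma}
\begin{proof}
On the fixed course with velocity $u$, one has $u\cdot\dot x\ge1-\alpha$, which gives the width. If $x$ stays in $\disk_R$ and $(1-\alpha)T=2R$, this inequality forces $x(0)=-Ru$ and $\dot y=\alpha u$ almost everywhere. Hence the footprint contains every diameter.
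\end{proof}

The convex case follows directly from two known facts. By P\'al's theorem~\cite{pal}, a convex set of width at least $w$ in every direction has area at least $w^2/\sqrt3$. Also, an equilateral triangle of height $w$, which has exactly that area, contains a translate of every curve of length $w$; see~\cite[Cor.~4]{jung}.

\begin{lemma}\label{lem:convex}
A convex footprint that holds every fixed course has area at least $(1-\alpha)^2T^2/\sqrt3$. An equilateral triangle of that area holds every course.
\end{lemma}
\begin{proof}
The bound follows from Lemma~\ref{lem:width} and P\'al's theorem. With $y=\alpha\gamma+\mathrm{const}$, the relative path has length $(1-\alpha)T$, and the constant can be chosen to place it in the triangle.
\end{proof}

\begin{lemma}\label{lem:nopreview}
A footprint holds every course with preview $0$ if and only if it contains a closed disk of radius $(1-\alpha)T$.
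\end{lemma}
\begin{proof}
For sufficiency, start with the target at the center of the disk and use $\dot y=\alpha\dot\gamma$.

For necessity, fix $\gamma(0)$, which determines $x(0)$, and let $|z-x(0)|\le(1-\alpha)T$. Divide $[0,T]$ into steps of length $h$. During each step let the target fly in the direction that $z-x$ has at the start of the step, or in any direction if $x=z$. This defines a course, because $x$ at the start of a step is determined by the earlier steps. If $|z-x|=r$ at the start of a step, then at its end
\begin{equation*}
|z-x|\le|r-h|+\alpha h\le\max\{r-(1-\alpha)h,\,2h\}.
\end{equation*}
Thus $|z-x(T)|\le2h$. Since $x(T)\in K$, the set $K$ is closed, and $h$ can be arbitrarily small, $z\in K$.
\end{proof}

\section{Steering Inside a Set of Small Area}\label{sec:steer}
A curve can be steered around a lattice of small holes at a small cost in speed, and the holes remove a fixed fraction of the area. Repeating this at many scales removes nearly all of the area, but the speeds add up. The remedy is to do the steering for each scale only while the curve is inside a set of negligible area. That set is kept in the footprint. At those instants no finer hole has to be avoided, so the speeds no longer add. This section constructs the set.

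Throughout the section, fix a closed disk $Q$ of diameter $d$ and numbers $0<\eta\le a\le1$, $h>0$, and $\varepsilon>0$.

\subsection{Lanes}
Put
\begin{equation}
s=\tfrac{\eta}{80},\qquad \delta=\tfrac{a\eta}{800},\qquad \kappa=\tfrac{2\pi}{k}\le\tfrac{\delta}{14}, \label{eq:const}
\end{equation}
where $k$ is an integer. Let $\mathcal N$ consist of $k$ unit vectors spaced at angle $\kappa$. Choose an integer $D\ge40kd^2/(\delta\varepsilon)$ and put $L=360D/\kappa^2$. Finally, let $N\ge2$ be a large integer and put
\begin{equation}
\begin{gathered}
J=N^2,\qquad B=4DJ,\qquad M=3N^3,\\
h_j=h\,(MB)^{-j},\qquad P_j=\delta DJ\,h_{j+1}.
\end{gathered}\label{eq:scales}
\end{equation}
Every requirement below that $N$ be large depends only on the quantities fixed before $N$.

\begin{definition}
For $0\le j<J$ and $n\in\mathcal N$, the lines on which $n\cdot x\in P_j\ZZ$ are the \emph{center lines} of level $j$ with normal $n$. The closed strip of half-width $10h_{j+1}$ about such a line is a \emph{lane}. The union of all lanes is denoted by $G$.
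\end{definition}

\begin{lemma}\label{lem:area}
The set $G$ is closed, and $\mu(G\cap Q)\le\varepsilon$ for large $N$.
\end{lemma}
\begin{proof}
The lanes form a locally finite family of closed sets. For large $N$ one has $20h_{j+1}\le P_j\le d/2$. Then at most $2d/P_j$ lanes of a given level and normal meet $Q$, and they cover an area of at most $40d^2h_{j+1}/P_j=40d^2/(\delta DJ)$ in $Q$. There are $kJ$ pairs of a level and a normal.
\end{proof}

Now let $I$ be an interval of length $h$, let $g:I\to\RR^2$ be $3$-Lipschitz, and let $q$ be a vector with $|q|\le ah/30$. The set $G$ does not depend on these data. The goal is to displace the curve by approximately $q$.

\begin{definition}
A Lipschitz map $p$ on a subinterval of $I$ is \emph{admissible} if, for almost every $t$,
\begin{equation}
|\dot p(t)|\le\begin{cases}2a,& g(t)+p(t)\in G,\\ \eta,&\text{otherwise.}\end{cases}\label{eq:adm}
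\end{equation}
\end{definition}

Admissibility is preserved under continuous concatenation. Write $q=m^*v$ with $|v|=a$ and $0\le m^*\le h/30$, and let $\nu$ be a unit vector perpendicular to $v$.

\subsection{Schedule}
The displacement will be accumulated in many short rides along lanes. The time slots for these rides are chosen first.

For $0\le j\le J$, divide $I$ into intervals of length $h_j$, called \emph{windows} of level $j$. A window $W$ of level $j<J$ contains $MB$ windows of level $j+1$, called its \emph{cells}. They are grouped into $M$ \emph{blocks} of $B$ consecutive cells. Let $u_W$ be the mean of $\dot g$ on $W$. A cell $c$ of $W$ is \emph{rough} if $|u_c-u_W|>\kappa$, and \emph{smooth} otherwise.

The \emph{gain} of a block of $W$ is $Dh_{j+1}$, which is its length divided by $4J$. Given a collection of \emph{selected} blocks, let $m(W)$ be the total gain of the selected blocks that belong to $W$ or to windows inside $W$. Each level contributes at most $|W|/(4J)$, so
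\begin{equation}
0\le m(W)\le|W|/4. \label{eq:m}
\end{equation}
At level $J$ one has $m(W)=0$.

\begin{lemma}\label{lem:schedule}
For large $N$ there are a number $\beta\in[0,\eta/2]$ and a selection of blocks with $a\,|m(I)-m^*|\le\eta h/2$, such that each selected block has at most $L$ rough cells and lies in the middle third of its window $W$, and that window satisfies
\begin{equation}
|u_W\cdot\nu+\beta|\ge\eta/40. \label{eq:nondeg}
\end{equation}
\end{lemma}
\begin{proof}
In this proof, lengths are summed over the levels $0,\dots,J-1$, so the windows have total length $Jh$. The first step is the standard orthogonality argument that a Lipschitz curve is nearly straight at most places and scales; compare~\cite{jones}. For each window,
\begin{equation*}
\textstyle\sum_{c}|c|\,|u_c-u_W|^2=\sum_{c}|c|\,|u_c|^2-|W|\,|u_W|^2 ,
\end{equation*}
where $c$ runs over its cells. The sum over all windows telescopes to at most $9h$. Hence the rough cells have total length at most $9h/\kappa^2$. The blocks with more than $L$ rough cells therefore have total length at most $(B/L)\,9h/\kappa^2=Jh/10$.

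If $\beta$ is uniform on $[0,\eta/2]$, a given window violates~\eqref{eq:nondeg} with probability at most $1/10$. Fix $\beta$ so that the violating windows have total length at most $Jh/10$.

The blocks that meet all the requirements now have total length at least $(\tfrac13-\tfrac15)Jh$, and thus total gain at least $h/30\ge m^*$. Select them one at a time until the total gain is at least $m^*$. The excess is at most $Dh_1=h/(4JM)$, which is small enough for large $N$.
\end{proof}

\subsection{Flying the Schedule}
The next lemma says that the scheduled displacement can be obtained \emph{exactly}, from \emph{every} starting point. The vector $b$ is a small reserve of velocity, of which each level uses at most $s/J$.

\begin{lemma}\label{lem:window}
Let $N$ be large, let $W$ be a window of level $j$, and let $|b|\le js/J$. For every initial value there is an admissible $p$ on $W$ whose increment over $W$ is
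\begin{equation}
(\beta\nu+b)\,|W|+m(W)\,v. \label{eq:incr}
\end{equation}
\end{lemma}
\begin{proof}
The proof is by downward induction on $j$. For $j=J$ take $\dot p=\beta\nu+b$, whose norm is at most $\eta$.

Let $j<J$, and write $w=h_{j+1}$, $P=P_j$, and $x=g+p$. By induction, for each cell $c$ and each vector $e$ with $|e|\le s/J$, the increment
\begin{equation*}
(\beta\nu+b+e)\,w+m(c)\,v
\end{equation*}
of $p$ can be obtained admissibly from any initial value. Call this \emph{coasting with correction $e$}, or simply \emph{coasting} if $e=0$. If no block of $W$ is selected, coasting through all cells gives~\eqref{eq:incr}. Otherwise~\eqref{eq:nondeg} holds, and each selected block of $W$ must supply an increment $Dwv$ in addition to coasting.

\emph{Step 1: coasting crosses two families of lanes.} Put
\begin{equation*}
A=u_W+\beta\nu+b+v,\qquad A_c=u_c+\beta\nu+b+v.
\end{equation*}
Then $|A|\le5$, and $|A\cdot\nu|\ge\eta/80$ by~\eqref{eq:nondeg}. A unit normal $n_0$ to $A$ satisfies $|n_0\cdot v|=a|A\cdot\nu|/|A|\ge2\delta$. Choose its sign so that $n_0\cdot v\le-2\delta$. Let $n_1,n_2$ be adjacent members of $\mathcal N$ with $|n_i-n_0|\le\kappa$. For $i=1,2$ and every smooth cell $c$,
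\begin{equation}
|n_i\cdot A_c|\le6\kappa. \label{eq:align}
\end{equation}
Coasting through a cell changes $x$ by $A_cw-(w-m(c))v$, whose norm is at most $(3+\eta+a/4)w\le5w$. By~\eqref{eq:const}, \eqref{eq:m}, and~\eqref{eq:align}, in a smooth cell it increases $n_i\cdot x$ by at least
\begin{equation*}
\tfrac34(2\delta-\kappa)w-6\kappa w\ge\delta w .
\end{equation*}
The first half of a selected block has $2DJ$ cells. Between the starts of the first and the last of them, coasting increases $n_i\cdot x$ by at least
\begin{equation*}
\delta w(2DJ-1-L)-5wL\ge\delta DJw=P
\end{equation*}
for large $N$. Therefore, for each $i$ and wherever the block starts, some cell in its first half starts within $5w$ of a level-$j$ center line with normal $n_i$.

\emph{Step 2: a ride supplies the gain.} Call a cell in the first half of a selected block \emph{obstructed} if it or one of the next $2D-1$ cells is rough. Each selected block has at most $2DL$ obstructed cells.

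Suppose that an unobstructed cell starts within $5w$ of a level-$j$ center line with normal $n\in\{n_1,n_2\}$. Beginning with that cell, use on each cell $c$ the constant velocity
\begin{equation*}
\dot p=\beta\nu+b+v-(n\cdot A_c)\,n .
\end{equation*}
Its norm is at most $\eta/2+s+a+6\kappa\le2a$. The increment of $x$ over the cell is perpendicular to $n$, so the next cell also starts within $5w$ of the line. Since $x$ has speed at most $5$, it stays in the lane, and $p$ is admissible.

Compared with coasting, such a cell adds $(w-m(c))v$ and an error of norm at most $6\kappa w$. In the first cell at which the sum of the coefficients $w-m(c)$ would reach or exceed $Dw$, use instead $\dot p=\beta\nu+b+\lambda v$. Choose $\lambda\in[0,1]$ so that the added multiple of $v$ totals exactly $Dwv$. This cell starts within $5w$ of the line, so it too is spent in the lane.

By~\eqref{eq:m} the ride takes at most $\lceil4D/3\rceil\le2D$ cells. They are all smooth, and they end before the last quarter of the block. The total error has norm at most $12\kappa Dw$. Coast through the rest of the block, and cancel the error with a constant correction in the $DJ$ cells of the last quarter. This correction has norm at most $12\kappa/J\le s/J$. The block has now supplied exactly $Dwv$ in addition to coasting.

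\emph{Step 3: one offset makes all rides available.} Let $z$ be uniformly distributed in the parallelogram
\begin{equation*}
0\le n_1\cdot z<P,\qquad 0\le n_2\cdot z<P .
\end{equation*}
Then $n_1\cdot z$ and $n_2\cdot z$ are independent and uniform on $[0,P)$, and $|z|\le2P/\sin\kappa$. Coast through the first third of $W$ with the correction $e=z/(N^3Bw)$, and through the last third with $-e$. This is allowed for large $N$, because
\begin{equation*}
|e|\le\tfrac{\delta}{2N^3\sin\kappa}\le\tfrac{s}{N^2}.
\end{equation*}
The effect is to shift the middle third by $z$ without changing the total increment. Coast through the unselected blocks of the middle third.

Consider a selected block. Suppose that each earlier selected block of $W$ has supplied $Dwv$ and that coasting is used from the start of this one. Then each of its cells $c$ starts at a point $x_c+z$, where $x_c$ does not depend on $z$. Let $E_i$ be the event that
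\begin{equation*}
\dist\big(n_i\cdot(x_c+z),\,P\ZZ\big)\le5w
\end{equation*}
for some obstructed cell $c$ of the block. Its probability is at most $2DL\cdot10w/P=20L/(\delta J)$. The events $E_1$ and $E_2$ are independent. Since $W$ has at most $N^3$ selected blocks, the probability that both events occur for some selected block is at most
\begin{equation}
N^3\Big(\frac{20L}{\delta N^2}\Big)^2=\frac{400L^2}{\delta^2N}<1 \label{eq:union}
\end{equation}
for large $N$. Fix $z$ for which this happens in no selected block.

Now treat the selected blocks in order of time. In each, choose $i$ such that $E_i$ fails. By Step~1, coasting leads to a cell in the first half that starts within $5w$ of a center line with normal $n_i$. That cell is unobstructed, so Step~2 supplies $Dwv$. Every selected block therefore succeeds, and the total increment is~\eqref{eq:incr}.
\end{proof}

The use of two normals is what produces the square in~\eqref{eq:union}. With one normal the same estimate would be of order $N$.

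\begin{lemma}\label{lem:steer}
There is a closed set $G$ with $\mu(G\cap Q)\le\varepsilon$, depending only on $Q,a,\eta,h,\varepsilon$, with the following property. For every $3$-Lipschitz $g$ on an interval of length $h$ and every $|q|\le ah/30$, there is a Lipschitz $p$ satisfying~\eqref{eq:adm} that starts at $0$ and ends within $\eta h$ of $q$.
\end{lemma}
\begin{proof}
Fix $N$ large enough for Lemmas~\ref{lem:area}--\ref{lem:window}, and apply Lemma~\ref{lem:window} with $W=I$ and $b=0$. The increment $\beta\nu h+m(I)v$ differs from $q$ by at most $\eta h/2+\eta h/2$.
\end{proof}

\section{Removing Area from the Footprint}\label{sec:remove}
In this section all curves are defined on $[0,\infty)$.

\subsection{One Lattice of Holes}

\begin{lemma}\label{lem:dodge}
For each $a\in(0,1]$ there is $\rho\in(0,\tfrac1{100})$ with the following property. For every $H>0$ there is a rule with preview $2H$ that assigns to each $3$-Lipschitz curve $g$ an $(a/100)$-Lipschitz curve $q$ such that, at all times,
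\begin{equation*}
|q|\le aH/200,\qquad \dist(g+q,\,H\ZZ^2)\ge3\rho H .
\end{equation*}
\end{lemma}
\begin{proof}
Choose $\rho$ so that $1/\rho$ is an integer and $128\rho(200/a)^2<1/4$. Put $r=aH/200$, and let $z,z'$ be independent and uniform in $\disk_r$. For an integer $i\ge0$, call $(z,z')$ \emph{$i$-bad} if
\begin{equation*}
g((i+\theta)H)+(1-\theta)z+\theta z'
\end{equation*}
is closer than $3\rho H$ to the lattice for some $\theta\in[0,1]$.

As a function of time this point is $4$-Lipschitz. Divide $[iH,(i+1)H]$ into $2/\rho$ equal parts. A bad pair puts the point within $4\rho H$ of the lattice at the midpoint of some part. At a given midpoint, condition on whichever of $z,z'$ has the smaller coefficient. The point is then uniform in a disk of radius between $r/2$ and $r$, and at most one lattice point is within $4\rho H$ of that disk. Hence a pair is $i$-bad with probability at most
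\begin{equation*}
\frac2\rho\cdot\frac{(4\rho H)^2}{(r/2)^2}=128\rho\Big(\frac{200}{a}\Big)^2<\frac14 .
\end{equation*}

Call $z$ \emph{$i$-viable} if $(z,z')$ is $i$-bad with probability less than $1/2$ over $z'$. By Markov's inequality, more than half of $\disk_r$ is $i$-viable. Choose a $0$-viable $z_0$. Given an $i$-viable $z_i$, choose an $(i+1)$-viable $z_{i+1}$ such that $(z_i,z_{i+1})$ is not $i$-bad. This is possible because each condition holds on more than half of $\disk_r$.

Let $q$ interpolate linearly between the values $q(iH)=z_i$. The choice of $z_{i+1}$ uses $g$ only up to time $(i+2)H$, which gives the preview.
\end{proof}

\subsection{Many Lattices of Holes}
The following fact is used below. If $F$ is closed and $Q$ is a disk, then the area in $Q$ of the closed $r$-neighborhood of $F$ tends to $\mu(F\cap Q)$ as $r\to0$.

\begin{lemma}\label{lem:small}
Let $Q$ be a closed disk, $0<a\le1/3$, and $\varepsilon>0$. There are a closed set $F$ with $\mu(F\cap Q)\le\varepsilon$ and a rule with preview $\varepsilon$ that assigns to each $2$-Lipschitz curve $g$ a $3a$-Lipschitz curve $p$ such that $|p|\le\varepsilon$ and $g+p\in F$ at all times.
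\end{lemma}
\begin{proof}
\emph{The set.} Take $\rho$ from Lemma~\ref{lem:dodge}. Choose an integer $\ell\ge1$ with $(1-\rho^2)^\ell\mu(Q)\le\varepsilon/2$, and put $\eta=a/(60\ell)$. For $i=1,\dots,\ell$, choose $H_i$, $G_i$, and $r_i$ in turn.

First take $H_i$ so small that
\begin{equation}
H_1\le\tfrac{\varepsilon}{6},\qquad H_i\le\tfrac1{20}\min\{\rho H_{i-1},r_{i-1}\}\quad(i>1), \label{eq:sep}
\end{equation}
and that the set $C_i=\{x:\dist(x,H_i\ZZ^2)\ge\rho H_i\}$ satisfies
\begin{equation*}
\mu(Q\cap C_1\cap\dots\cap C_i)\le(1-\rho^2)^i\mu(Q).
\end{equation*}
This is possible because $\mu(X\cap C_i)\to(1-\pi\rho^2)\mu(X)$ as $H_i\to0$ for each fixed compact $X$. Next take $G_i$ from Lemma~\ref{lem:steer}, with $h=\rho H_i$ and $\mu(G_i\cap Q)\le\varepsilon/(4\ell)$. Finally take $r_i>0$ so that the closed $r_i$-neighborhood $G_i^+$ of $G_i$ has area at most $\varepsilon/(2\ell)$ in $Q$. The set
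\begin{equation}
F=(C_1\cap\dots\cap C_\ell)\cup G_1^+\cup\dots\cup G_\ell^+
\end{equation}
is closed, and $\mu(F\cap Q)\le\varepsilon$.

\emph{The perturbation.} Starting from $g_0=g$, curves $g_i=g_{i-1}+p_i$ are constructed in order. Write $S_i=\{t:g_i(t)\in G_i\}$. Suppose that $g_{i-1}$ is $3$-Lipschitz, and put $S=S_1\cup\dots\cup S_{i-1}$. Let $q_i$ be given by Lemma~\ref{lem:dodge} for $g_{i-1}$ and $H_i$. Define
\begin{equation*}
\chi_i(t)=\min\big\{1,\ \max\{0,\ \dist(t,S)/H_i-1\}\big\},
\end{equation*}
with $\chi_i=1$ if $S$ is empty. The curve $f=\chi_iq_i$ vanishes at times within $H_i$ of $S$. Its Lipschitz constant is at most $a/100+a/200\le a/60$.

Put $p_i(0)=f(0)$. Proceed through consecutive intervals $[t_0,t_1]$ of length $h=\rho H_i$, maintaining $|p_i-f|\le\eta h$ at their endpoints. If the interval meets $S$, then $f=0$ on it, and $p_i$ is kept constant. Otherwise apply Lemma~\ref{lem:steer} to the curve $g_{i-1}+p_i(t_0)$ and the vector $f(t_1)-p_i(t_0)$, and add the resulting perturbation to $p_i(t_0)$. The vector has norm at most $ah/60+\eta h\le ah/30$, as required. At all times,
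\begin{equation}
|p_i-\chi_iq_i|\le(\eta+2a+\tfrac a{60})h\le\rho H_i, \label{eq:track}
\end{equation}
and therefore $|p_i|\le H_i$.

\emph{The speed.} Almost everywhere, $|\dot p_i|\le2a$. Moreover, $|\dot p_i|\le\eta$ almost everywhere outside $S_i$, and $\dot p_i=0$ almost everywhere on $S_1\cup\dots\cup S_{i-1}$. So, at almost every time, at most one of the velocities $\dot p_1,\dots,\dot p_i$ has norm greater than $\eta$. The sum $p_1+\dots+p_i$ thus has Lipschitz constant at most
\begin{equation*}
2a+\ell\eta\le3a\le1 .
\end{equation*}
In particular $g_i$ is $3$-Lipschitz, and the construction continues. Put $p=p_1+\dots+p_\ell$. By~\eqref{eq:sep}, $|p|\le2H_1\le\varepsilon$.

\emph{Containment.} Fix $t$. By~\eqref{eq:sep}, for every $i$,
\begin{equation}
|g_\ell(t)-g_i(t)|\le\tfrac1{10}\min\{\rho H_i,r_i\}. \label{eq:tail}
\end{equation}
Suppose that $\chi_i(t)=1$ for all $i$. Then Lemma~\ref{lem:dodge}, \eqref{eq:track}, and~\eqref{eq:tail} give $g_\ell(t)\in C_i$ for all $i$. Otherwise there are $j<i$ and $t'\in S_j$ with $|t-t'|<2H_i\le r_j/10$. Since $g_j$ is $3$-Lipschitz, \eqref{eq:tail} gives $|g_\ell(t)-g_j(t')|<r_j$, so $g_\ell(t)\in G_j^+$. In both cases $g(t)+p(t)\in F$.

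\emph{Preview.} Up to time $t$, the curve $p_i$ is determined by $g_{i-1}$, $q_i$, $\chi_i$, and $S$ up to time $t+\rho H_i$. These are determined by $g_0,\dots,g_{i-1}$ up to time $t+3H_i$. The total preview is at most $3\sum_iH_i\le\varepsilon$.
\end{proof}

\section{Complete Solution}\label{sec:complete}
Small area is turned into zero area by a limit, as in the usual construction of Besicovitch sets.

\begin{theorem}\label{thm:null}
For every $\varepsilon>0$ there are a closed set $Z\subset\RR^2$ of zero area and a rule with preview $\varepsilon$ that assigns to each $1$-Lipschitz curve $g:[0,\infty)\to\RR^2$ an $\varepsilon$-Lipschitz curve $p$ such that
\begin{equation*}
|p(t)|\le\varepsilon\quad\text{and}\quad g(t)+p(t)\in Z\qquad\text{for all }t\ge0 .
\end{equation*}
\end{theorem}
\begin{proof}
It suffices to treat $\varepsilon\le1$. Put $\varepsilon_1=\varepsilon/2$. Given $\varepsilon_i$, let $F_i$ be the set of Lemma~\ref{lem:small} for the disk $\disk_i$, the speed parameter $a=2^{-i}\varepsilon/3$, and the tolerance $\varepsilon_i$. Choose $d_i>0$ so that the closed $d_i$-neighborhood $F_i^+$ of $F_i$ has area at most $2\varepsilon_i$ in $\disk_i$. Put $\varepsilon_{i+1}=\tfrac12\min\{\varepsilon_i,d_i\}$. The set $Z=\bigcap_iF_i^+$ is closed, and it has zero area because $\varepsilon_i\to0$.

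Put $g_0=g$ and $g_i=g_{i-1}+p_i$, where $p_i$ is assigned to $g_{i-1}$ by the rule belonging to $F_i$. Since $p_i$ is $2^{-i}\varepsilon$-Lipschitz, every $g_i$ is $2$-Lipschitz, so the next rule applies. The series $p=\sum_ip_i$ converges uniformly. Its Lipschitz constant, its size, and its preview are each at most $\varepsilon$. At every time $g_i\in F_i$ and
\begin{equation*}
\textstyle|g+p-g_i|\le\sum_{j>i}\varepsilon_j\le d_i .
\end{equation*}
Hence $g+p\in F_i^+$ for every $i$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $R,T>0$, and let $\overline{t}_{\mathrm{obs}}$ be given by~\eqref{eq:tbar}.
\begin{enumerate}
\item If $T<\overline{t}_{\mathrm{obs}}$, some footprint $K\subset\disk_R$ of zero area holds every course.
\item If $T=\overline{t}_{\mathrm{obs}}$, the only footprint in $\disk_R$ that holds every course is $\disk_R$. If $T>\overline{t}_{\mathrm{obs}}$, there is none.
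\item If $T<\overline{t}_{\mathrm{obs}}/2$, then for each $\Delta>0$ some footprint $K\subset\disk_R$ of zero area holds every course with preview $\Delta$.
\item The least area of a footprint that holds every course with preview $0$ is $\pi(1-\alpha)^2T^2$.
\item The least area of a convex footprint that holds every course is $(1-\alpha)^2T^2/\sqrt3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1 put $t_0=\tau=T/2$. For part~3 put $t_0=0$ and $\tau=T$. In both cases $(1-\alpha)\tau<R$. Choose $\varepsilon\in(0,\alpha)$ with $(1-\alpha+\varepsilon)\tau+\varepsilon\le R$, and with $\varepsilon\le\Delta$ in part~3. Take $Z$ from Theorem~\ref{thm:null} and let $K=Z\cap\disk_R$.

Given a course $\gamma$, the curve
\begin{equation*}
g(t)=(1-\alpha+\varepsilon)\big(\gamma(t)-\gamma(t_0)\big),
\end{equation*}
held constant after time $T$, is $1$-Lipschitz. Let $p$ be its perturbation and put $y=\gamma-g-p$. Then
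\begin{equation*}
|\dot y|=|(\alpha-\varepsilon)\dot\gamma-\dot p|\le\alpha .
\end{equation*}
The relative position $x=g+p$ lies in $Z$ and has norm at most $R$, so it lies in $K$. When $t_0=0$, the rule $\gamma\mapsto y$ has preview $\varepsilon$.

In part~2, when $T=\overline{t}_{\mathrm{obs}}$ the disk holds every course by means of $x=(1-\alpha)(\gamma-\gamma(T/2))$. The remaining claims of part~2 follow from Lemma~\ref{lem:width}. Parts~4 and~5 follow from Lemmas~\ref{lem:nopreview} and~\ref{lem:convex}.
\end{proof}

The hypothesis $\alpha>0$ is necessary for parts~1 and~3. The footprint of a stationary observer would contain a translate of every curve of length $T$, so its area would be at least $cT^2$ by Marstrand's theorem. Parts~1 and~3 also hold in three dimensions, with a ball and zero volume in place of a disk and zero area: perturb the first two coordinates and use $Z\times\RR$.

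\section{Scenarios}\label{sec:scen}
The scenarios use $\alpha=0.7$ and $R=2$, as in the maximum-observation example of~\cite{weintraub}. The disk has area $12.57$, and $\overline{t}_{\mathrm{obs}}=13.33$.

\subsection{Scenario A - Fixed Courses}
For fixed courses alone, zero area is easy to obtain. Let $K$ consist of three diameters of $\disk_2$ at angles of $60^\circ$. Every heading makes an angle $\varphi\le30^\circ$ with one of them. The observer can keep the target on that diameter, moving along it at the relative speed
\begin{equation*}
\cos\varphi-\sqrt{\alpha^2-\sin^2\varphi}\le0.377 .
\end{equation*}
So $K$ holds every fixed course of duration $10.6$.

\subsection{Scenario B - Arbitrary Known Courses}
By part~1 of Theorem~\ref{thm:main}, a subset of $\disk_2$ of zero area holds every course of duration $13.3$. If the footprint must be convex, the disk is still not the best shape. An equilateral triangle with the area of $\disk_2$ has height $4.665$ and holds every course of duration $15.55$, an increase of $16.6\%$.

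\subsection{Scenario C - Short Preview}
Let $T=6$, which is below $\overline{t}_{\mathrm{obs}}/2$. The least areas are listed in Table~\ref{tab:areas}. With no preview, $81\%$ of the area of $\disk_2$ is needed. With any positive preview, a subset of zero area suffices.

\begin{table}[htbp]
\centering
\caption{Least area that holds every course, $\alpha=0.7$, $T=6$}
\label{tab:areas}
\begin{tabular}{l l r}
Footprint & Information & Area\\ \hline\hline
Any compact set & No preview & 10.179\\
Disk & Whole course & 2.545\\
Any convex set & Whole course & 1.871\\
Any compact set & Preview $\Delta>0$ & 0
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
The least footprint area for the surveillance of a faster target has been determined for an observer with simple motion, speed ratio $\alpha\in(0,1)$, and a free starting point. It equals $\pi(1-\alpha)^2T^2$ with no preview and zero with any positive preview. A compact set of zero area can be covered by finitely many squares of arbitrarily small total area. Thus, with positive preview, footprints made of finitely many pixels also have no positive lower bound on their area.

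The construction is an existence proof. It relies on exact positions, instantaneous changes of velocity, and extremely fine scales. Two questions are left open: the least area when the pixel size is prescribed, and the least Hausdorff dimension of a footprint that holds every course.

\end{document}
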